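# A Fourth-Root Rank–Accuracy Law for LoRA on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rushka and Klabjan showed that, for the trace-squared loss, the relative distance between the limits of rank-$r$ LoRA gradient flow and full fine-tuning decays like $r^{-1/2}$. We determine how far this law extends. At large initialization it holds for every least-squares loss. For convex losses, the best exponent attainable with constants polynomial in the dimension is exactly $1/4$. For every large $r$, we construct a sum of squared hinge losses on matrices of size $O(\log^3 r)$ on which both methods reach zero loss. With probability at least $0.9$, their relative distance is at least $cr^{-1/4}$ at every initialization scale. Conversely, at large initialization and on every convex loss, the distance is at most $r^{-1/4}$ times a polynomial in the dimension. We also show that this polynomial factor cannot be removed.

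## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) trains an update $BA$ of a frozen weight matrix, with $B\in\mathbb R^{n\times r}$ initialized at zero and $A\in\mathbb R^{r\times m}$ initialized at random. When the loss has many minimizers, LoRA and full fine-tuning may both minimize it and still return different updates. Rushka and Klabjan (2026) quantify this difference under gradient flow (GF). For the loss $\frac12\operatorname{Tr}^2(W_0-BA)$ on $n\times n$ matrices, they find that the expected squared relative distance between the two limits is

$$\frac{n^2+n-2}{nr+2}.$$

The error therefore decays like $r^{-1/2}$, with a constant of order $\sqrt n$. They leave other losses to future work.

Their loss is the square of one linear measurement. We show that sums of such squares obey the same law. Sums of *one-sided* squares do not: relative error $\varepsilon$ can require rank of order $\varepsilon^{-4}$, even in dimension polylogarithmic in $1/\varepsilon$. Up to a polynomial in the dimension, no convex loss is worse.

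### 1.1 Related Work

#### 1.1.1 Rank and Accuracy of LoRA

The closest result is the formula above. Malladi et al. (2023) and Hao et al. (2024) view LoRA as a random projection of the gradient, which perturbs the dynamics at order $r^{-1/2}$. We study how such a perturbation accumulates over the whole trajectory.

Zeng and Lee (2024) and Conangla Planes (2026) study what an adapter can represent. Xu et al. (2025) analyze LoRA GF for matrix factorization, while Kim et al. (2025) and McRae and Zhang (2026) study spurious local minima. In our examples, the adapter can represent the full update exactly and training finds a global minimizer. The error comes from which minimizer is selected.

#### 1.1.2 Gradient Flows of Convex Functions

Convex GF trajectories are *self-contracted*, meaning that their distance to any later point is nonincreasing. Manselli and Pucci (1991) bound their length in $\mathbb R^d$ by $d^{O(d)}$ times their diameter; see also Daniilidis et al. (2019) and Gupta et al. (2021). This yields an $r^{-1/2}$ law with an exponential constant. We know of no earlier bound, polynomial in the dimension and independent of conditioning, on how a change of metric moves the limit of a general convex GF.

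Counterexamples built from nested convex sets appear in Bolte and Pauwels (2022). Rotation through fresh coordinates, used in Appendix F, is the device of Baillon (1978) and Hundal (2004). We also recall an unpublished announcement by Bubeck and coauthors of exponentially long self-contracted curves, which we do not use.

#### 1.1.3 Other Related Theoretical Work

The large-initialization limit is the lazy regime of Chizat et al. (2019). The mirror-flow description of diagonal models follows Woodworth et al. (2020), and the characterization of least-squares limits is standard (Gunasekar et al., 2018). Our base curve is a quasi-helix in the spirit of Kahane (1981), obtained by random Fourier sampling (Rahimi and Recht, 2007). Our upper bound combines Young's (1936) point-removal argument with a volume argument related to bounds on eluder dimension (Russo and Van Roy, 2013).

### 1.2 Contributions

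1. We show that $\sqrt{m/r}$ is the worst-case rate for least squares. A full update of rank two already attains it, however the initialization is scaled (Theorem 2.3).
2. We construct convex losses in dimension $O(\log^3 r)$ with error $\Omega(r^{-1/4})$ at every initialization scale (Theorem 2.6). This is our main result.
3. We prove an upper bound with the same exponent for all convex losses (Theorem 2.8). We also show that it must depend on the dimension (Theorem 2.9).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. We set $\|v\|_Q^2=\langle Qv,v\rangle$ and $x_+=\max(x,0)$. A prime denotes a derivative. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Results

### 2.1 LoRA Gradient Flow Equations

We absorb the frozen weights into the loss, so that $f:\mathbb R^{n\times m}\to\mathbb R$ is a function of the update.

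**Assumption 2.1 (Convex Loss).** *The function $f$ is convex, has a locally Lipschitz gradient, attains its minimum, and satisfies $\nabla f(0)\ne0$.*

Let $G\in\mathbb R^{r\times m}$ have independent standard Gaussian entries and columns $g_i$. Full fine-tuning and LoRA follow

$$U'=-\nabla f(U),\qquad U(0)=0,\tag{1}$$

$$Y'=-\nabla f(YX)X^T,\quad X'=-Y^T\nabla f(YX),\qquad Y(0)=0,\quad X(0)=\sigma G.\tag{2}$$

Write $U_\infty$ and $W_\infty(\sigma)$ for the limits of $U$ and $W=YX$. They exist in every case considered below. The relative approximation error is

$$\mathcal E(\sigma)=\frac{\|W_\infty(\sigma)-U_\infty\|}{\|U_\infty\|}.$$

A constant adapter multiplier and separate constant learning rates can be removed by rescaling $X$, $Y$ and time. A lower bound for all $\sigma$ therefore covers these choices too.

We allow every $r\ge1$, since even the trace-squared error is small only when $r\gg n$. This is compatible with a low-rank adapter on a large layer. If the loss depends only on an $n\times m$ block of that layer, the corresponding rows of $Y$ and columns of $X$ satisfy (2) by themselves. Our results then describe the error on that block.

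Put

$$P=G^TG/r,\qquad p_i=P_{ii},\qquad \lambda=\sigma^2r,\qquad \theta=4/\lambda^2.$$

We use two reductions of (2). First, suppose $f(W)=F(w)$ depends only on the diagonal $w$ of $W$. Row $i$ of $Y$ is then $\sigma\sinh(\tau_i)g_i^T$, and column $i$ of $X$ is $\sigma\cosh(\tau_i)g_i$, where $\tau_i'=-\partial_iF$ and $\tau_i(0)=0$. Thus $w_i=\frac12\lambda p_i\sinh2\tau_i$. After multiplying time by $\lambda$,

$$w_i'=-\sqrt{p_i^2+\theta w_i^2}\;\partial_iF(w),\qquad w(0)=0.\tag{3}$$

Full fine-tuning is the case $p_i=1$, $\theta=0$.

Second, for general $f$ and large $\sigma$, the rescaled dynamics approach

$$W'=-\nabla f(W)P,\qquad W(0)=0.\tag{4}$$

**Lemma 2.2 (Large Initialization).** *Under Assumption 2.1, suppose $P$ is positive definite. For all sufficiently large $\sigma$, the product $YX$ converges to a minimizer. As $\sigma\to\infty$, this minimizer tends to the limit of (4).*

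Appendix A gives the proof. We write $\mathcal E(\infty)=\lim_{\sigma\to\infty}\mathcal E(\sigma)$.

### 2.2 Least-Squares Objectives

Let $f(W)=\|\mathcal A(W)-b\|^2$ with $\mathcal A$ linear. Flows (1) and (4) project the origin onto the same affine space, using two norms that differ by $O(\sqrt{m/r})$. This gives the first part of the next theorem. The second part shows that tuning $\sigma$ cannot improve the rate.

**Theorem 2.3.** *(a) If $r\ge Cm$, then with probability at least $0.9$, every least-squares loss satisfying Assumption 2.1 has $\mathcal E(\infty)\le C\sqrt{m/r}$.*

*(b) Let $n\ge2$, $m\ge3$ and $f(W)=(5-w_{11}-2w_{22})^2$, so that $U_\infty$ has rank two. For every $r\ge1$, with probability at least $0.9$,*

$$\inf_{\sigma>0}\mathcal E(\sigma)\ge c\min\{1,\sqrt{m/r}\}.$$

The proof is in Appendix B.

### 2.3 Squared-Hinge Objectives

We now consider

$$f(W)=\sum_k\big(b_k-\operatorname{Tr}(M_kW)\big)_+^2,\qquad M_k\text{ diagonal}.\tag{5}$$

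With rapidly decreasing weights, the terms act one after another, so the limit depends on the path taken. We prescribe that path using the following object.

**Definition 2.4 (Ladder).** A *ladder* consists of two continuous, piecewise smooth curves $q^\pm:[0,N]\to\mathbb R^d$ and a right-continuous, piecewise smooth unit vector field $T$ such that:

1. $(q^+)'(s)$ and $(q^-)'(s)$ are nonnegative multiples of $T(s)$;
2. $\langle q^+(s)-q^-(s),T(s)\rangle=0$;
3. $\langle q^\pm(t)-q^\pm(s),T(s)\rangle\ge0$ whenever $s\le t$.

Put $q=(q^++q^-)/2$ and $\nu=(q^+-q^-)/2$. The first two conditions make $\|\nu\|$ constant. We require $q(0)=0$ and $\|\nu\|\le1$.

Let $\ell>0$ be the length of $q$, and let $\rho\ge1$ bound $\|q^\pm\|$. Define

$$\Gamma=\rho^2+\rho\ell+\int_0^N\Big(\sum_iq_i^4q_i'^2\Big)^{1/2}ds,\qquad E=\operatorname{diag}(1/p_i-1),\qquad J=\int_0^N\langle E\nu,q'\rangle\,ds.$$

Here $\Gamma$ controls the nonlinear term in (3). The integral $J$ measures the first-order drift from one side of the ladder toward the other.

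**Lemma 2.5 (Drift across a Ladder).** *There are absolute constants $\delta_0,C_0>0$ with the following property. For every ladder and every $0<\delta\le\delta_0$, there is a finite sum of squared hinges $F$, with minimum zero, whose Euclidean GF from $0$ has a limit satisfying $\|u_\infty-q(N)\|\le2\delta^2$. Whenever*

$$p_i\in[0.9,1.1]\ \text{ for all }i,\qquad \int_0^N\|Eq'\|\,ds\le\delta,\qquad \theta\Gamma\le\delta^2,$$

*the limit of (3) satisfies $\|w_\infty-u_\infty\|\ge\frac12|J|-C_0\delta^2$.*

We build a ladder of length about $N$ and diameter $O(\sqrt N)$ in dimension $O(\log^3N)$. An asymmetric oscillation in one coordinate makes every unit of length contribute to $J$, so that $|J|$ has order $N/\sqrt r$. Taking $N$ proportional to $\sqrt r$ separates the limits by a constant, while the update has norm of order $r^{1/4}$. Two further coordinates handle the initialization scales for which $\theta\Gamma$ is too large.

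**Theorem 2.6.** *For every sufficiently large $R$, there are $n\le C\log^3R$ and a loss of the form (5) on $\mathbb R^{n\times n}$ with the following property. For each $r\in[R,2R]$, both flows almost surely converge to zero loss for every $\sigma>0$. With probability at least $0.9$,*

$$\inf_{\sigma>0}\mathcal E(\sigma)\ge c\,r^{-1/4}.$$

*The diagonal entries alone account for this error.*

Lemma 2.5 and Theorem 2.6 are proved in Appendices C and D. The theorem rules out every bound $Cn^ar^{-b}$ with $b>1/4$, even if $\sigma$ is chosen after seeing $G$. It also forces $C_n\ge c\exp(cn^{1/3})$ in any bound $C_nr^{-1/2}$.

A single loss can display this slow decay over a long range of ranks.

**Corollary 2.7.** *For every sufficiently large $R$, there is a loss (5) with $n\le C\log^4R$ such that, for each $C\le r\le R$, with probability at least $0.9$,*

$$\inf_{\sigma>0}\mathcal E(\sigma)\ge \frac{c\,r^{-1/4}}{\log r}.$$

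*Proof.* Take the losses of Theorem 2.6 for the ranges $[2^j,2^{j+1}]$. Rescale the argument of the $j$th loss so that its full update has norm $1/j$. This only reparameterizes $\sigma$ and time. Place the losses on disjoint diagonal blocks and add them. By (3), their diagonals evolve independently. The total full update has bounded norm, and the block corresponding to $r$ gives the stated error. ∎

### 2.4 General Convex Objectives

The squared distance between (1) and (4) is bounded by an integral of their difference against the full-rank trajectory. Estimating this integral by the trajectory's length costs an exponential factor. We instead show that the *quadratic variation* of a convex GF is polynomial in the dimension. The length then enters only through its logarithm.

**Theorem 2.8.** *Let $d=nm$ and $r\ge Cm$. With probability at least $0.9$, every loss satisfying Assumption 2.1 has*

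$$\mathcal E(\infty)\le C\min\Big\{d^{3/2}\log(2d)\,(m/r)^{1/4},\ \ (Cd)^d\,(m/r)^{1/2}\Big\}.$$

In dimension $n=m=\lceil C\log^3r\rceil$, Theorems 2.6 and 2.8 match up to a power of $\log r$.

The least-squares bound does not depend on $n$. A second ladder shows that the convex bound must.

**Theorem 2.9.** *For every sufficiently large $r$, there are $n\le\sqrt r$ and a sum of squared hinges on $\mathbb R^{n\times2}$ such that $\mathcal E(\infty)\ge c$ with probability at least $0.9$.*

These two theorems are proved in Appendices E and F.

## 3 Conclusion

The $r^{-1/2}$ law for the trace-squared loss extends to all least-squares losses. It extends to convex losses only with a superpolynomial constant. With polynomial constants, the optimal rate is $r^{-1/4}$, and tuning the initialization scale or constant learning rates does not improve it.

Some questions remain. The optimal power of $n$ multiplying $r^{-1/4}$, for fixed $m\ge2$ and large initialization, lies between $1/2$ and $3/2$. Our examples use widely separated weights and do not address well-conditioned losses. Our lower bounds also use Gaussian initialization. If the relevant columns of $X(0)$ are known and can be made orthogonal with equal norms, then (4) is a time change of (1).

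## Appendix A. Derivation of the Large-Initialization Limit

We need a length bound that tolerates small errors. Its proof adapts those of Manselli and Pucci (1991) and Daniilidis et al. (2019).

**Lemma A.1 (Length).** *There is $K=K(d)\le(Cd)^d$ with the following property. Suppose $x:[a,b]\to\mathbb R^d$ is $C^1$, $x'\ne0$, and*

$$\langle x'(s),x(t)-x(s)\rangle\ge-\eta\|x'(s)\|\,\|x(t)-x(s)\|\qquad(s\le t),$$

*where $0\le\eta\le1/(8(d+1)K)$. Then the length of $x$ is at most $K\|x(b)-x(a)\|$.*

*Proof.* Set $\beta=(8(d+1))^{-1/2}$ and $K=12\beta^{-1}(3/\beta)^d$. First assume that every subarc has length at most $2K$ times its chord.

For $s<t\le u$, put $y=x(t)-x(s)$ and $z=x(u)-x(s)$. Integrating the hypothesis gives

$$\|z-y\|\le\|z\|+\mu\|y\|,\qquad \mu=2K\eta\le\frac1{4(d+1)}.$$

Hence $\langle y,z\rangle\ge-\mu\|y\|\|z\|$ and $\|y\|\le3\|z\|$.

By Carathéodory's theorem, every convex combination of unit forward chords from $x(s)$ has squared norm at least $1/(d+1)-\mu\ge4\beta^2$. Fix a $\beta$-net $\mathcal N$ of the unit sphere with at most $(3/\beta)^d$ points. By separation, some $v\in\mathcal N$ satisfies $\langle v,z\rangle\ge\beta\|z\|$ for every forward chord $z$ from $x(s)$.

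For each $v\in\mathcal N$, the function $m_v(t)=\min_{u\ge t}\langle v,x(u)\rangle$ is nondecreasing. For the $v$ just found,

$$m_v(t)-m_v(s)\ge\beta\|x(t)-x(s)\|/3.$$

Each $m_v$ increases by at most $4\|x(b)-x(a)\|$ in total. Summing over $\mathcal N$ and over a partition proves the bound with constant $K$. The same argument applies to every subarc.

Finally, the smallest chord-to-arc ratio within $[a,b']$ is continuous in $b'$ and tends to $1$ as $b'\downarrow a$. We have shown that it cannot lie in $[1/(2K),1/K)$. It therefore stays at least $1/K$, which removes the initial assumption. ∎

**Proof of Lemma 2.2.** Use the inner product $\langle A,B\rangle_Q=\langle AP^{-1},B\rangle$. By convexity, (4) has nonincreasing distance to every point of no greater loss. It is therefore bounded, and Lemma A.1 gives it finite length. Its limit $V$ is a minimizer.

In (2), put $\bar X=X/\sqrt\lambda$ and $\bar Y=\sqrt\lambda\,Y$, and multiply time by $\lambda$. Then

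$$\bar Y'=-\nabla f(W)\bar X^T,\qquad \bar X'=-\lambda^{-2}\bar Y^T\nabla f(W).$$

Fix $L_0$, and consider times for which $\int_0^t\|\nabla f(W)\|\le L_0$. Grönwall's inequality bounds $\bar Y$ and gives $\bar X=G/\sqrt r+O(\lambda^{-2})$. Thus

$$W'=-\nabla f(W)P+O(\lambda^{-2})\|\nabla f(W)\|,$$

with constants depending only on $G$ and $L_0$. The gradient cannot vanish at a finite time, by uniqueness for (2). For large $\lambda$, we consequently have $W'\ne0$.

The loss is nonincreasing, so $W$ satisfies the hypothesis of Lemma A.1 with $\eta=O(\lambda^{-2})$. The same inequality holds with the later point replaced by $V$. If $L$ is the length of $W$ on $[s,t]$, then

$$L\le K\|W(t)-W(s)\|_Q\le K\big(2\|W(s)-V\|_Q+\eta L\big).$$

Hence $L\le4K\|W(s)-V\|_Q$.

Taking $s=0$ bounds $\int\|\nabla f(W)\|$ independently of $L_0$, once $\lambda$ is large. Choose $L_0$ above that bound. The estimates then hold for all time, so $W$ converges to a minimizer and

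$$\|W_\infty(\sigma)-V\|_Q\le(4K+1)\|W(s)-V\|_Q.$$

Let $\lambda\to\infty$ with $s$ fixed, using continuous dependence of ODE solutions, and then let $s\to\infty$. ∎

## Appendix B. Approximation Error for Least-Squares Objectives

The singular values of $G$ lie within $\sqrt m+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=3\sqrt m$. For $r\ge Cm$, with probability at least $0.9$, the operator $Q:W\mapsto WP^{-1}$ satisfies

$$\varepsilon:=\|Q-I\|_{\rm op}\le C\sqrt{m/r}\le\tfrac12.\tag{6}$$

**Proof of Theorem 2.3(a).** Let $V$ be the limit of (4), and put $Z=V-U_\infty\in\ker\mathcal A$. Both $QV$ and $U_\infty$ lie in the range of $\mathcal A^*$, so both are orthogonal to $Z$. Therefore

$$\|Z\|_Q^2=-\langle(Q-I)U_\infty,Z\rangle,$$

which gives $\|Z\|\le2\varepsilon\|U_\infty\|$. Apply Lemma 2.2. ∎

**Proof of Theorem 2.3(b).** For any loss depending only on $w_1+2w_2$, we have $\tau_2=2\tau_1$. Hence

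$$w_2=2w_1\frac{p_2}{p_1}\cosh2\tau_1=2w_1\frac{p_2}{p_1}\sqrt{1+\theta w_1^2/p_1^2}.\tag{7}$$

The variable $\chi=\sum_{j\ge3}\langle g_1,g_j\rangle^2/\|g_1\|^2$ is chi-squared with $m-2$ degrees of freedom. With probability at least $0.9$, we have $p_1,p_2\in[c,C]$ and $\chi\ge cm$.

The full update has diagonal entries $1,2$ and is zero elsewhere. If $\|W_\infty-U_\infty\|\ge1/2$, the claim follows. Otherwise, at the limit, $w_1\ge1/2$ and $w_2\le5/2$, so (7) bounds $\cosh\tau_1$ by a constant. Columns $j\ge3$ of $X$ never move, and therefore

$$\sum_{j\ge3}w_{1j}^2=\frac{w_1^2}{\cosh^2\tau_1}\cdot\frac{\chi}{rp_1}\ge\frac{cm}r.\qquad∎$$

## Appendix C. Proof of Lemma 2.5

**The divergence.** Define

$$\psi_i(x)=(p_i^2+\theta x^2)^{-1/2},\qquad D(v,w)=\sum_i\int_{v_i}^{w_i}\psi_i(x)(x-v_i)\,dx.$$

For convex $F$, every solution of (3) satisfies

$$\frac d{dt}D(v,w)=\langle\nabla F(w),v-w\rangle\le F(v)-F(w).\tag{8}$$

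For all $p_i>0$ and $\theta\ge0$, the function $D(v,\cdot)$ is coercive and vanishes only at $v$. Taking $v$ to be a minimizer shows that the flow is bounded and that its loss decreases to the minimum. Taking $v$ to be a limit point then proves convergence.

Under the hypotheses of the lemma, with $\delta_0$ small,

$$|\psi_i(x)-1/p_i|\le\theta x^2,\qquad \tfrac14\|v-w\|^2\le D(v,w)\le\|v-w\|^2\quad(\|v\|,\|w\|\le5\rho).\tag{9}$$

**The loss.** Choose a partition $0=s_0<\dots<s_M=N$ containing all breakpoints, and put

$$L_k(w)=\langle q(s_k)-w,T(s_k)\rangle.$$

Make the partition fine enough that

$$\langle q(s)-w,T(s)\rangle\le L_k(w)+\frac{\delta^4}{4\ell}\qquad(s_k\le s<s_{k+1},\ \|w\|\le3\rho).\tag{10}$$

Choose $0<\omega\le1/2$ with $8\rho^2\sqrt\omega<1$ and $\omega^{1/4}\le\delta^4/(4\ell)$. Define

$$F(w)=\sum_{k=0}^{M-1}\omega^kL_k(w)_+^2.$$

This function does not depend on $p_i$ or $\theta$.

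For $\xi\in\{-1,0,1\}$, write $q^\xi=q+\xi\nu$. Conditions 2 and 3 give $L_j(q^\xi(s_k))\le0$ for $j\le k$. Consequently,

$$F(q^\xi(s_k))\le8\rho^2\omega^{k+1}<\omega^{k+1/2},\qquad F(q^\xi(N))=0.$$

Equations (8) and (9), applied with $v=q(N)$, keep the flow in $\|w\|\le3\rho$.

**Comparison with the ladder.** For $k<M$, let $w^{(k)}$ be the first point of the flow at which $F\le\omega^{k+1/2}$. Let $w^{(M)}=w_\infty$. Then $w^{(0)}=0$, and $L_k(w^{(k)})\le\omega^{1/4}$ for $k<M$. By (8),

$$D(q^\xi(s_k),w^{(k)})\le D(q^\xi(s_k),w^{(k-1)})\qquad(1\le k\le M).\tag{11}$$

Set $\hat w(s)=w^{(k)}$ on $[s_k,s_{k+1})$, and $\hat w(N)=w_\infty$. Let $H^\xi(s)$ be the diagonal matrix whose $i$th entry is the average of $\psi_i$ between $\hat w_i(s)$ and $q_i^\xi(s)$. Between partition points,

$$\frac d{ds}D(q^\xi,\hat w)=\langle H^\xi(q^\xi-\hat w),(q^\xi)'\rangle.$$

By condition 1, $(q^\xi)'$ equals $q'$ times a number in $[0,2]$. Condition 2 and (10) therefore bound the integral of $\langle q^\xi-\hat w,(q^\xi)'\rangle$ over any initial interval by $\delta^4$. Together with (11), this gives

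$$D(q^\xi(s),\hat w(s))\le D(q^\xi(0),0)+\int_0^s\langle(H^\xi-I)(q^\xi-\hat w),(q^\xi)'\rangle+\delta^4.\tag{12}$$

For Euclidean GF, $H^\xi=I$. Taking $\xi=0$ proves $\|u_\infty-q(N)\|\le2\delta^2$.

**The center curve.** For the general flow, put $z=\hat w-q$ and $Z=\sup\|z\|\le4\rho$. By (9),

$$|H^\xi_{ii}-1/p_i|\le2\theta(q_i^2+1+Z^2).$$

Hence

$$\int_0^N\|(H^\xi-I-E)(q^\xi)'\|\le4\theta(\Gamma+\ell Z^2).\tag{13}$$

Taking $\xi=0$ in (12) yields

$$Z^2/4\le Z(\delta+4\delta^2+4\theta\ell Z^2)+\delta^4.$$

Since $4\theta\ell Z\le16\delta^2\le1/8$, the cubic term can be absorbed on the left. Thus $Z\le C\delta\le1$.

**The two outer curves.** Take $\xi=\pm1$ and $s=N$, and write $Q=I+E$. By (13) and the bound on $Z$, the integral in (12) equals

$$\int_0^N\langle E\xi\nu,q'+\xi\nu'\rangle+O(\delta^2)=\xi J+\tfrac12\|\nu(N)\|_Q^2-\tfrac12\|\nu(0)\|_Q^2+O(\delta^2).$$

Here we used that $\|\nu\|$ is constant. At $s=0$ and $s=N$, (9) and $\theta\rho^2\le\delta^2$ give

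$$D(q^\xi,\hat w)=\tfrac12\|\xi\nu-z\|_Q^2+O(\delta^2).$$

Substituting in (12) and canceling the quadratic terms in $\nu$, we obtain

$$-\xi\langle Q\nu(N),z(N)\rangle\le\xi J+C\delta^2.$$

Both signs together give $|\langle Q\nu(N),z(N)\rangle+J|\le C\delta^2$. The lemma follows because $\|Q\nu(N)\|\le2$ and $\|u_\infty-q(N)\|\le2\delta^2$. ∎

## Appendix D. Approximation Error for the Squared-Hinge Objective

**Lemma D.1 (Base Curve).** *For every integer $N\ge2$, there is a unit-speed polygon $\gamma:[0,N]\to\mathbb R^{2k}$, with corners at the integers, $\gamma(0)=0$ and $k\le C\log^3N$, such that*

$$\|\gamma\|^2\le6N,\qquad \sum_i\gamma_i^4\gamma_i'^2\le CN,$$

$$\langle\gamma(t)-\gamma(s),\gamma'(s)\rangle\ge\tfrac15\min\{t-s,1\}\qquad(s\le t).\tag{14}$$

*Proof.* Let $\Lambda=\log(30N)$. Draw $\omega_1,\dots,\omega_k$ independently with density $1/(\Lambda\omega)$ on $[1/(30N),1]$. Put

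$$S(t)=\frac\Lambda k\sum_{i=1}^k\sin\omega_it,\qquad \operatorname{Si}(t)=\int_0^t\frac{\sin x}x\,dx.$$

Then $\mathbb ES(t)=\operatorname{Si}(t)-\operatorname{Si}(t/(30N))$, which is within $1/30$ of $\operatorname{Si}(t)$ on $[0,N]$. Hoeffding's inequality gives

$$\Pr\big(|S(t)-\mathbb ES(t)|>1/30\big)\le2e^{-k/(1800\Lambda^2)}.$$

The function $S-\mathbb ES$ is $2\Lambda$-Lipschitz. Take a union bound over a grid of spacing $1/(60\Lambda)$. For $k=\lceil C\Lambda^3\rceil$, we can fix frequencies such that

$$|S-\operatorname{Si}|\le0.1\quad\text{on }[0,N].$$

We use the elementary bounds $0.94t\le\operatorname{Si}(t)\le t$ on $[0,1]$ and $0.94\le\operatorname{Si}(t)\le1.86$ on $[1,\infty)$.

Set $\alpha_i^2=\Lambda/(k\omega_i)$ and $b^2=2\int_0^1S\in[0.74,1.2]$. Let $\gamma$ interpolate the vertices

$$v_j=b^{-1}\big(\alpha_i(\cos\omega_ij-1),\ \alpha_i\sin\omega_ij\big)_{i=1}^k,\qquad 0\le j\le N.$$

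Direct calculation gives

$$\|v_l-v_j\|^2=2b^{-2}\int_0^{|l-j|}S.$$

The edges therefore have unit length, and $\|\gamma\|^2\le6N$. For $l>j\ge1$, polarization gives

$$\langle v_l-v_j,v_j-v_{j-1}\rangle=b^{-2}\Big(\int_{l-j}^{l-j+1}S-\int_0^1S\Big)\ge\frac{0.84-0.6}{1.2}=\frac15.$$

Linear interpolation proves (14).

In the $i$th coordinate plane, the coordinates of $\gamma$ are bounded by $2\alpha_i/b$, and their derivatives by $\alpha_i\omega_i/b$. Hence

$$\sum_i\gamma_i^4\gamma_i'^2\le C\sum_{i=1}^k\alpha_i^6\omega_i^2\le C\Lambda^3N/k^2\le CN.\qquad∎$$

**The ladder.** For a small absolute constant $a>0$, put

$$h(s)=a\Big(\frac{\sin2\pi s}{2\pi}-\frac{\sin4\pi s}{4\pi}\Big),\qquad \phi=\arctan h',$$

$$q=(\gamma,h),\qquad T=(\gamma'\cos\phi,\ \sin\phi),\qquad \nu=(-\gamma'\sin\phi,\ \cos\phi),\qquad q^\pm=q\pm\nu.$$

Since $\phi$ vanishes at the integers, $\nu$ is continuous. Between integers,

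$$(q^\pm)'=(1/\cos\phi\mp\phi')T,\qquad |\phi'|\le6\pi a.$$

This proves condition 1 of Definition 2.4 for small $a$. Condition 2 holds because $\nu\perp T$.

The function $q^\pm-(\gamma,\pm1)$ has both supremum norm and Lipschitz constant $O(a)$. By (14),

$$\langle q^\pm(t)-q^\pm(s),T(s)\rangle\ge\big(\tfrac15\cos\phi(s)-Ca\big)\min\{t-s,1\}\ge0.$$

This proves condition 3. Lemma D.1 lets us take $\rho\le C\sqrt N$ and gives $\Gamma\le C_1N^{3/2}$.

Let $*$ denote the last coordinate. The coefficient of $E_{**}$ in $J$ is

$$N\int_0^1\frac{h'}{\sqrt{1+h'^2}}\,ds=N\big(\tfrac38a^3+O(a^5)\big)\ge cN.\tag{15}$$

Indeed, $\int_0^1h'=0$ and $\int_0^1(\cos2\pi s-\cos4\pi s)^3ds=-3/4$. We now fix $a$.

**Proof of Theorem 2.6.** Let $N=\lfloor\kappa\sqrt R\rfloor$, for a small absolute constant $\kappa$ chosen below. Place the ladder in diagonal coordinates $3,\dots,n$, where $n=2k+3$. For large $R$ and $r\in[R,2R]$, we have $\kappa/2\le N/\sqrt r\le\kappa$.

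There are absolute constants $c_2,C_2$, independent of $\kappa$, such that the following hold together with probability at least $0.9$:

$$\max_i|p_i-1|\le0.1,\qquad |p_1-1|,\,|p_2-1|\le\frac{20}{\sqrt r},\qquad \int_0^N\|Eq'\|\le C_2\kappa,\qquad |J|\ge c_2\kappa.\tag{16}$$

The first three follow from $\mathbb E(p_i-1)^2=2/r$ by Chebyshev's and Markov's inequalities. We use $n=o(r)$, and $|E_{ii}|\le2|p_i-1|$ on the first event. For the fourth, condition on all $p_i$ except $p_*$. By (15), the values of $p_*\in[0.9,1.1]$ for which $|J|<c_2\kappa$ form an interval of length at most $Cc_2/\sqrt r$. The density of $p_*$ is at most $C\sqrt r$, so a sufficiently small $c_2$ works.

Set $\delta=C_2\kappa$. Choose $\kappa$ so that $\delta\le\delta_0$ and $C_0\delta^2\le c_2\kappa/8$. With $F$ from Lemma 2.5, define

$$f(W)=(5\sqrt N-w_1-2w_2)_+^2+F(w_3,\dots,w_n).$$

This has the form (5) and minimum zero. By Appendix C, both flows converge to minimizers. The factors converge too, since each $\tau_i$ is a continuous function of $w_i$. The two summands evolve independently. The first two diagonal entries of $U_\infty$ are $\sqrt N$ and $2\sqrt N$, and $\|U_\infty\|\le C\sqrt N$.

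Assume (16), and fix any $\sigma>0$.

*Case 1: $\theta\le\delta^2/(C_1N^{3/2})$.* Lemma 2.5 gives an error of at least $c_2\kappa/4$ in coordinates $3,\dots,n$.

*Case 2: $\theta>\delta^2/(C_1N^{3/2})$.* If the limiting $w_1$ is below $\sqrt N/2$, its error is at least $\sqrt N/2$. Otherwise, (7) gives

$$\frac{w_2}{2w_1}\ge\Big(1-\frac C{\sqrt r}\Big)\Big(1+\frac{c\delta^2}{\sqrt N}\Big)\ge1+\frac{c\delta^2}{2\sqrt N}$$

for large $R$, because $\sqrt N\le r^{1/4}$. Thus $w_2-2w_1\ge c\delta^2/2$, whereas this difference vanishes for $U_\infty$.

In both cases, the diagonal error is at least a positive absolute constant. Dividing by $\|U_\infty\|\le Cr^{1/4}$ proves the theorem. ∎

## Appendix E. Approximation Error for General Convex Objectives

For a curve $x$, define its quadratic variation by

$$V(x)^2=\sup_{t_0<\dots<t_M}\sum_i\|x(t_i)-x(t_{i-1})\|^2.$$

**Lemma E.1 (Quadratic Variation).** *A self-contracted curve of length $L$ in the unit ball of $\mathbb R^d$ satisfies*

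$$V(x)^2\le12(d+1)\log(1+3L).$$

*Proof.* Let $x_0,\dots,x_M$ be points in order along the curve, and put $\Delta_i=\|x_i-x_{i-1}\|$. We may assume $\Delta_i>0$. Define

$$a_i=\big(2(x_i-x_{i-1}),\ \|x_{i-1}\|^2-\|x_i\|^2\big)\in\mathbb R^{d+1}.$$

Then $\|a_i\|\le3\Delta_i$. For $i\le k$, self-contractedness gives

$$\langle a_i,(x_k,1)\rangle=\|x_{i-1}-x_k\|^2-\|x_i-x_k\|^2\ge0.$$

Let $\mathcal Z_0$ be the unit ball of $\mathbb R^{d+1}$, and form the Minkowski sums $\mathcal Z_k=\mathcal Z_{k-1}+[-a_k,a_k]$. The nonnegative terms above telescope. Every $y\in\mathcal Z_{k-1}$ therefore satisfies

$$|\langle y,(x_k,1)\rangle|\le\sqrt2+\|x_0-x_k\|^2\le6.$$

Since $\langle a_k,(x_k,1)\rangle=\Delta_k^2$, every chord of $\mathcal Z_{k-1}$ parallel to $a_k$ has length at most $12\|a_k\|/\Delta_k^2$. Adding $[-a_k,a_k]$ lengthens each such chord by $2\|a_k\|$. By Fubini's theorem,

$$\operatorname{vol}\mathcal Z_k\ge(1+\Delta_k^2/6)\operatorname{vol}\mathcal Z_{k-1}.$$

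Finally, $\mathcal Z_M\subset(1+3L)\mathcal Z_0$. Take logarithms and use $\log(1+x)\ge x/2$ on $[0,1]$. ∎

**Proof of Theorem 2.8.** Work on the event (6), and identify matrices with vectors in $\mathbb R^d$. Write $u$ and $w$ for the solutions of (1) and (4), so that

$$u'=-\nabla f(u),\qquad Qw'=-\nabla f(w).$$

Rescale so that $\|u_\infty\|=1$. Each curve is self-contracted in its own norm and has nonincreasing distance to $u_\infty$ in that norm. Both therefore lie in a ball of absolute radius. Lemma A.1 bounds their lengths by $L=(Cd)^d$. Applying Lemma E.1 in each norm gives

$$V(u)^2+V(w)^2\le Cd\log L.\tag{17}$$

Put $z=u-w$ and $E=Q-I$. Monotonicity of $\nabla f$ gives

$$\frac d{dt}\tfrac12\|z\|_Q^2=-\langle z,\nabla f(u)-\nabla f(w)\rangle+\langle z,Eu'\rangle\le\langle z,Eu'\rangle.$$

Thus

$$\tfrac14\|z(t)\|^2\le\int_0^t\langle z,Eu'\rangle.\tag{18}$$

Bounding the integral by $\varepsilon L\sup\|z\|$ yields $\sup\|z\|\le4\varepsilon L$.

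For the other estimate, divide $[0,t]$ into $M=\lceil L^2\rceil$ intervals, on each of which $z$ has length at most $2L/M$. The integral in (18) differs by at most $2\varepsilon$ from

$$\sum_{i=1}^M\langle z(t_{i-1}),E(u(t_i)-u(t_{i-1}))\rangle.$$

Deleting an interior point $t_i$ changes this sum, up to sign, by

$$\langle z(t_i)-z(t_{i-1}),E(u(t_{i+1})-u(t_i))\rangle.$$

When $j$ interior points remain, Cauchy–Schwarz shows that one of them can be deleted at a cost of at most $\varepsilon V(z)V(u)/j$. Once all are deleted, the sum is zero because $z(0)=0$. By (17) and $V(z)\le V(u)+V(w)$,

$$\|z(t)\|^2\le8\varepsilon+4\varepsilon V(z)V(u)(1+\log M)\le C\varepsilon d^3\log^2(2d).$$

Both estimates are uniform in $t$. Substituting (6) and applying Lemma 2.2 completes the proof. ∎

## Appendix F. Proof of Theorem 2.9

Let $e_0,\dots,e_{N+1}$ be the standard basis of $\mathbb R^{N+2}$. Define

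$$v_0=e_0,\qquad v_k=\tfrac12v_{k-1}+\tfrac{\sqrt3}2e_k,\qquad b_k=\tfrac{\sqrt3}2v_{k-1}-\tfrac12e_k.$$

The vectors $v_k,b_k,e_{k+1}$ are orthonormal, and $\|v_k-v_{k-1}\|=1$.

Start $q^+$ at $v_0$ and $q^-$ at $v_1$. The two curves move alternately. During step $k=1,\dots,N$, one rests at $v_k$, while the other moves from $v_{k-1}$ to $v_{k+1}$ along

$$\tfrac12v_k+\tfrac{\sqrt3}2(b_k\cos\phi+e_{k+1}\sin\phi)=v_{k-1}\cos\phi+\tfrac{1-\cos\phi}2v_k+\tfrac{\sqrt3}2e_{k+1}\sin\phi$$

for $0\le\phi\le\pi/2$.

Take $T=-b_k\sin\phi+e_{k+1}\cos\phi$. This vector is tangent to the moving curve and orthogonal to both current points, which proves conditions 1 and 2. Its inner product with a later point of the same arc, at angle $\tilde\phi$, is $\frac{\sqrt3}2\sin(\tilde\phi-\phi)\ge0$. All points in subsequent steps are orthogonal to $b_k$ and have nonnegative coordinates. This proves condition 3.

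After translating so that $q(0)=0$, we have a ladder with $\ell\le N$ and $\sqrt3/4\le\|q(N)\|\le2$.

Place each coordinate in its own row of an $(N+2)\times2$ matrix. Use column 1 for odd indices and column 2 for even indices. For a loss depending only on these entries, (4) induces (3) with $\theta=0$. The preconditioner is $p_1$ on odd coordinates and $p_2$ on even coordinates.

Let $\pi_k$ be the squared norm of the odd coordinates of $v_k-v_{k-1}$. The $k$th coordinate of this unit vector is $\sqrt3/2$. Hence $\pi_k\ge3/4$ for odd $k$, and $\pi_k\le1/4$ for even $k$. During step $k$, we have $q'=(-1)^{k+1}\nu'$. Therefore

$$|J|=\frac18\Big|\frac1{p_1}-\frac1{p_2}\Big|\sum_{k=1}^N|\pi_{k+1}-\pi_k|\ge\frac N{16}\Big|\frac1{p_1}-\frac1{p_2}\Big|.$$

As in Appendix D, for large $r$ and with probability at least $0.9$,

$$|p_1-1|,\,|p_2-1|\le20/\sqrt r,\qquad |p_1-p_2|\ge c/\sqrt r.$$

Take $N=\lfloor\kappa\sqrt r\rfloor$ and $\delta=40\kappa$. Then $\int\|Eq'\|\le\delta$ and $|J|\ge c\kappa$. For a small absolute $\kappa$, Lemma 2.5 supplies a loss whose two limits are a constant distance apart, with $0<\|U_\infty\|\le3$. For large $r$, we have $n=N+2\le\sqrt r$. Lemma 2.2 now gives $\mathcal E(\infty)\ge c$. ∎
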